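\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Localized Quadratic Dynamic Programming:\\
dimension-free complexity, subexponential in the horizon,\\
for strongly convex risk-averse multistage programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multistage programs with $T$ stages, at most $M$ stagewise independent realizations per stage, and strongly convex costs. The expectation may be replaced by any nested convex risk measure, including the worst case. We present LQDP, a method that computes quadratic cuts every $H$ stages in a single backward pass. It returns a lower bound and a policy that remembers only the last $2H$ realizations. The gap between them is $O(T/H^2)$ if the costs are Lipschitz in the incoming state. It is $O(Te^{-H/(1+\sqrt\kappa)})$ if they are smooth in that state, with condition number $\kappa$. Neither bound depends on the dimension or on the risk measure. For fixed $M$, accuracy and regularity constants, it follows that $\exp(O(\sqrt T))$ calls to a single-stage oracle solve the problem in the first case. Polynomially many calls, of degree $O(\sqrt\kappa\log M)$ for $\kappa\ge1$, solve it in the second. In high dimension both exponents are optimal up to constant factors. This holds for deterministic methods already under the expectation, and for randomized methods as soon as a fixed positive weight is put on the worst case. Constraints coupling consecutive stages are covered, for the optimal value and the first-stage decision, when the recourse functions are uniformly Lipschitz.
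\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how much work is needed to solve a strongly convex multistage stochastic program (MSP) when the horizon $T$ and the state dimension $n$ are both large. Guigues and Washington \cite{GW} showed that the recourse functions of such a program are strongly convex. They replaced the affine cuts of Stochastic Dual Dynamic Programming (SDDP) \cite{PP} by quadratic cuts, and proved that the resulting method, SQDP, converges almost surely. For one stage they obtained a complexity bound that does not involve $n$. This raises the question of whether strong convexity can remove the dependence on $n$ for many stages without bringing back the exponential size of the scenario tree.

The known bounds for cutting-plane methods are exponential in at least one of $n$ and $T$. The bounds of Lan \cite{Lan} and of Zhang and Sun \cite{ZS} are polynomial in $T$ for suitable deterministic choices of trial points, and Lecl\`ere \cite{Lec} obtained such a bound for random sampling. All three are exponential in $n$. Dimension-free bounds were proved for deterministic problems in \cite{BGLM} and for stochastic ones by Barros and Guigues \cite{BG}. The bound in \cite{BG} involves the number of scenarios and the power $2^{T-1}-1$ of $1/\varepsilon$. It requires strong convexity only in the current decision, which is less than is assumed in \cite{GW}, so our comparison with it concerns the class of \cite{GW}.

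Other methods exploit the limited influence of the distant past. Dynamic stochastic approximation \cite{LZ} is still exponential in $T$. Zhang and Jaillet \cite{ZJ}, however, reach accuracy $\delta T$ with $O(Te^{C/\delta^2})$ gradient calls, even with dependent noise and without strong convexity, and they give an accelerated variant for smooth costs. Shin, Na and Anitescu \cite{SNA} show that a short lookahead is nearly optimal in the linear-quadratic case. These results concern expected costs. Under a nested risk measure, the weight of a node depends on the decisions in the whole tree, so a gradient step is no longer a local operation. Even computing an upper bound is then difficult, see \cite{GSC}.

We prove the following for stagewise independent problems with at most $M$ realizations per stage, strong convexity constant $\alpha$, decisions of norm at most $r$, and arbitrary convex risk measures. The precise assumptions are in Section~\ref{sec:problem}.
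\begin{itemize}
\item[(i)] \emph{Cuts and memory} (Theorem~\ref{thm:main}). A lower bound and a policy with gap $\varepsilon$ are obtained from $M^H$ quadratic cuts every $H$ stages, and the policy has memory $2H$. One can take
\[
H\approx 5L\sqrt{\frac{T}{\alpha\varepsilon}}
\qquad\text{or}\qquad
H\approx(1+\sqrt{\beta/\alpha})\log\frac{2\beta r^2T}{\varepsilon}.
\]
The first choice applies when the cost, minus its quadratic part, is $L$-Lipschitz in the incoming state and $\alpha r\le L$. The second applies when it has a $\beta$-Lipschitz gradient in that state.
\item[(ii)] \emph{Oracle complexity} (Theorem~\ref{thm:oracle}). If subgradients are bounded, an $\varepsilon$-optimal policy is found with $M^{O(H)}$ single-stage oracle calls, times a polynomial factor that does not involve $n$. In particular, smooth robust and risk-averse problems with bounded $M$ and $\beta/\alpha$ need only polynomially many calls.
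\item[(iii)] \emph{Lower bounds} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). In high dimension, $M^{\Omega(\min\{H,T\})}$ calls are needed to estimate the optimal value. In the smooth case this requires $\beta\ge\alpha$ and $\varepsilon$ small relative to $\alpha r^2T$. The bound holds for deterministic methods under the expectation, and for randomized methods under a fixed amount of risk aversion.
\end{itemize}
Thus, in the Lipschitz case with fixed constants, the dimension-free complexity is $\exp(\Theta(\sqrt T))$. We know of no earlier bound for nested risk-averse MSPs that is both dimension-free and subexponential in $T$. The exponent $\sqrt T$ for nonsmooth costs also appears to be new under the expectation.

The main step is Proposition~\ref{prop:glue}. We move from one policy to another along a convex combination whose weight changes slowly. Strong convexity pays for the change on each edge of the scenario tree separately, so the argument does not depend on how the scenarios are weighted.

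Several ingredients have precedents. Quadratic cuts and the separation of the term $\frac\alpha2\|\cdot\|^2$ come from \cite{GW}. Stages were grouped into blocks in \cite{SD}, and decision rules with bounded memory were studied in \cite{GJN}. Averages of shifted trajectories \cite{LLWA} and windows of length of order $\sqrt{\beta/\alpha}$ \cite{LQL} are known in online optimization. Our $\sin^2$ weights are modelled on the IMS localization formula of spectral theory \cite{Simon}.

The paper is organized as follows. Section~\ref{sec:problem} defines the class of problems and Section~\ref{sec:algo} states the method, Localized Quadratic Dynamic Programming (LQDP). Section~\ref{sec:analysis} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conc} lists what remains open. Two proofs are deferred to the appendices.

\subsection{Basic definitions and notation}

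The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, $a_+=\max(a,0)$, and $[M]=\{1,\dots,M\}$. A function $W$ is $\alpha$-convex if $W-\frac\alpha2\|\cdot\|^2$ is convex. A \emph{convex risk measure} is a convex, componentwise nondecreasing function $\rho:\R^M\to\R$ with $\rho(0)=0$ and $\rho(v+c\mathbf 1)=\rho(v)+c$ for all $c\in\R$. Its subgradients are probability vectors, and it is $1$-Lipschitz for the maximum norm. Examples are the expectation, the average value-at-risk, the entropic risk measure and $\max_jv_j$.

A \emph{word} is a finite sequence of indices of realizations. We write $|w|$ for the length of $w$, $\emptyset$ for the empty word, and $wj$ for $w$ followed by $j$.

\section{Risk-averse multistage programs with strongly convex costs}\label{sec:problem}

At stage $t=1,\dots,T$, a realization $j\in[M_t]$ is observed, where $M_1=1$, $M_t\le M$ and $M\ge2$. Given the incoming state $x\in\R^n$, a decision $y\in Y_{tj}$ is taken at cost $f_{tj}(x,y)$ and becomes the next state. The data of stage $t$, including its convex risk measure $\rho_t$, do not depend on earlier realizations. The Bellman operator and the recourse functions are
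\begin{equation}\label{eq:dp}
(\Phi_tW)(x)=\rho_t\Big(\big[\min_{y\in Y_{tj}}f_{tj}(x,y)+W(y)\big]_{j\in[M_t]}\Big),\qquad
\Q_t=\Phi_t\Q_{t+1},\qquad \Q_{T+1}\equiv0 .
\end{equation}
A policy assigns a decision in $Y_{tj_t}$ to each history $(j_1,\dots,j_t)$. Its \emph{cost} is given by the recursion \eqref{eq:dp} with each minimization replaced by the decision of the policy. By monotonicity of $\rho_t$, the least cost from the initial state $x_0$ is $v^*=\Q_1(x_0)$.

Let $\ball$ be the closed ball of radius $r$ centered at $0$. We always assume:
\begin{itemize}
\item[(H1)] $f_{tj}(x,y)=g_{tj}(x,y)+\frac\alpha2\|x\|^2$, where $\alpha>0$ and $g_{tj}:\R^n\times\R^n\to\R$ is convex. The sets $Y_{tj}\subset\ball$ are nonempty, convex and compact, and $x_0\in\ball$.
\end{itemize}
Any finite jointly $\alpha$-convex cost has this form. We also assume one of the following, for all $t$, $j$ and $y\in Y_{tj}$:
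\begin{itemize}
\item[(H2-L)] $g_{tj}(\cdot,y)$ is $L$-Lipschitz, and $\alpha r\le L$;
\item[(H2-S)] $g_{tj}(\cdot,y)$ is differentiable with a $\beta$-Lipschitz gradient, where $\beta>0$.
\end{itemize}
The condition $\alpha r\le L$ can be met by increasing $L$. It is mild, since the domain of an $\alpha$-convex, $\bar L$-Lipschitz function has diameter at most $2\bar L/\alpha$. Under (H2-S) the recourse functions need not be smooth, because $\rho_t$ need not be.

Put $\omega(d)=2Ld$ under (H2-L) and $\omega(d)=\frac\beta2d^2$ under (H2-S). If $y\in Y_{tj}$ and $s$ is a subgradient of $g_{tj}(\cdot,y)$ at $z$, then
\begin{equation}\label{eq:omega}
g_{tj}(z+u,y)\le g_{tj}(z,y)+\ip su+\omega(\|u\|)\qquad\text{for all }u\in\R^n.
\end{equation}
Under (H2-S) we set $\kappa=\beta/\alpha$ and define $\gamma\in(0,1)$ by $(1-\gamma)^2/\gamma=1/\kappa$. Then $1-\gamma=2/(1+\sqrt{1+4\kappa})$ and $\log(1/\gamma)=2\,\mathrm{arcsinh}(1/(2\sqrt\kappa))$, so that
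\begin{equation}\label{eq:gamma}
\frac1{1+\sqrt\kappa}\le1-\gamma\le\log\frac1\gamma\le\frac1{\sqrt\kappa}.
\end{equation}

\subsection{Strong convexity of recourse functions}

The next lemma is the risk-averse form of the observation on which SQDP is based.

\begin{lemma}\label{lem:basic}
Let $W:\R^n\to\R$ be convex and put $v_j(x)=\min_{y\in Y_{tj}}g_{tj}(x,y)+W(y)$. Then the functions $v_j$ are finite and convex, and
\[
(\Phi_tW)(x)=\tfrac\alpha2\|x\|^2+\rho_t(v(x)).
\]
In particular $\Phi_tW$ is $\alpha$-convex. Every $\lambda\in\partial(\Phi_tW)(z)$ can be written $\lambda=\alpha z+\sum_jq_js_j$ with $q\in\partial\rho_t(v(z))$ and $s_j\in\partial v_j(z)$.
\end{lemma}

\begin{proof}
Each $v_j$ is the partial minimum of a finite convex function over a compact convex set. The term $\frac\alpha2\|x\|^2$ does not depend on $j$, so it can be taken out of $\rho_t$. The function $\rho_t\circ v$ is convex because $\rho_t$ is convex and nondecreasing. The last claim is the chain rule for a nondecreasing convex function of finite convex functions \cite[Theorem VI.4.3.1]{HUL}.
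\end{proof}

\subsection{Coupling constraints}

The problems of \cite{GW} have constraints linking $x$ and $y$. They reduce to our setting by an exact penalty, as in \cite{ZS}.

Let $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_T$ be compact convex subsets of $\ball$. Let $Z_{tj}\subset\mathcal X_{t-1}\times\mathcal X_t$ be compact convex sets that project onto $\mathcal X_{t-1}$. Let $\bar f_{tj}(x,y)-\frac\alpha2\|x\|^2$ be convex and continuous on $Z_{tj}$. For $x\in\mathcal X_{t-1}$ define
\[
\bar V_{tj}(x)=\min\{\bar f_{tj}(x,y)+\bar\Q_{t+1}(y):(x,y)\in Z_{tj}\},\qquad
\bar\Q_t=\rho_t([\bar V_{tj}]_j),\qquad\bar\Q_{T+1}\equiv0.
\]

\begin{prop}\label{prop:penalty}
Suppose that each $\bar V_{tj}-\frac\alpha2\|\cdot\|^2$ is $L$-Lipschitz on $\mathcal X_{t-1}$ and that $\alpha r\le L$. Put $Y_{tj}=\mathcal X_t$ and
\begin{equation}\label{eq:penalty}
g_{tj}(x,y)=\min_{(x',y')\in Z_{tj}}\ \bar f_{tj}(x',y')-\tfrac\alpha2\|x'\|^2+L\|x-x'\|+2L\|y-y'\|.
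\end{equation}
Then (H1) and (H2-L) hold, the subgradients of $f_{tj}$ on $\ball\times\ball$ have norm at most $3L$, and $\Q_t=\bar\Q_t$ on $\mathcal X_{t-1}$. If $y$ is the first decision of an $\varepsilon$-optimal policy, then a minimizer $y'$ in \eqref{eq:penalty} at $(x_0,y)$ is a feasible, $\varepsilon$-optimal first-stage decision of the constrained problem.
\end{prop}

\begin{proof}
The function $g_{tj}$ is finite and convex, $L$-Lipschitz in $x$ and $2L$-Lipschitz in $y$. This gives the first two claims.

Since $\rho_{t+1}$ is $1$-Lipschitz for the maximum norm and $\alpha r\le L$, the function $\bar\Q_{t+1}$ is $2L$-Lipschitz on $\mathcal X_t$. Assume $\Q_{t+1}=\bar\Q_{t+1}$ there. When $g_{tj}(x,y)+\Q_{t+1}(y)$ is minimized over $y\in\mathcal X_t$, it is then optimal to take $y=y'$. For $x\in\mathcal X_{t-1}$ the minimum therefore equals
\[
\min_{x'\in\mathcal X_{t-1}}\bar V_{tj}(x')-\tfrac\alpha2\|x'\|^2+L\|x-x'\|=\bar V_{tj}(x)-\tfrac\alpha2\|x\|^2 .
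\]
Hence $\Q_t=\bar\Q_t$ on $\mathcal X_{t-1}$, by backward induction. At stage $1$ we must have $x'=x_0$, so $\bar f_{11}(x_0,y')+\bar\Q_2(y')\le f_{11}(x_0,y)+\Q_2(y)\le v^*+\varepsilon$.
\end{proof}

The recourse functions are Lipschitz under the assumptions of \cite{GW}, but their constant can grow with $T$. Our statements about growth in $T$ are for fixed $L$. After the first stage, the policies we construct are feasible for the penalized problem, and not necessarily for the constraints $Z_{tj}$.

\section{LQDP algorithm}\label{sec:algo}

Fix $H\in[T]$ and let $B=\lceil T/H\rceil$. Block $b$ consists of the stages $(b-1)H+1,\dots,\min\{bH,T\}$. We write $\Phi^{(b)}$ for the composition of the Bellman operators of block $b$.

\subsection{Reference trees}

Fix a block $b<B$ and a convex function $W:\R^n\to\R$. The nodes of the scenario tree of this block are words $w$ with $|w|\le H$. At a node $w$ there remain $k=H-|w|$ stages, and if $k\ge1$ the next stage is $t=bH-k+1$. Put $W^0=W$ and, for $k\ge 1$,
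\[
W^k=\Phi_tW^{k-1},\qquad v^k_j(x)=\min_{y\in Y_{tj}}g_{tj}(x,y)+W^{k-1}(y).
\]

\begin{definition}\label{def:ref}
A \emph{reference tree} for $W$ is a family $(z_w,\lambda_w)$ with $z_\emptyset=0$, $z_{wj}\in Y_{tj}$ and $\lambda_w\in\partial W^k(z_w)$, which has the following property. For each node $w$ with $k\ge1$, there are $q\in\partial\rho_t(v^k(z_w))$ and vectors $s_{wj}$ such that
\begin{itemize}
\item[(R1)] $\lambda_w=\alpha z_w+\sum_jq_js_{wj}$;
\item[(R2)] for each $j$, the pair $(z_w,z_{wj})$ minimizes $g_{tj}(x,y)-\ip{s_{wj}}x+\ip{\lambda_{wj}}y$ over $\R^n\times Y_{tj}$.
\end{itemize}
\end{definition}

A reference tree is a primal-dual solution of the block problem started at $0$. It must be optimal at every node, including those to which $q$ gives weight zero.

\begin{lemma}\label{lem:ref}
A reference tree exists. In any reference tree, $z_{wj}$ attains the minimum $v_j^k(z_w)$, and $s_{wj}$ is a subgradient of $g_{tj}(\cdot,z_{wj})$ at $z_w$.
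\end{lemma}

\begin{proof}
Choose any $\lambda_\emptyset\in\partial W^H(0)$ and proceed from the root. Given $(z_w,\lambda_w)$, Lemma~\ref{lem:basic} provides $q$ and $s_{wj}\in\partial v^k_j(z_w)$ satisfying (R1). Let $z_{wj}$ attain $v^k_j(z_w)$. Then $(z_w,z_{wj})$ minimizes $g_{tj}(x,y)-\ip{s_{wj}}x+W^{k-1}(y)$ over $\R^n\times Y_{tj}$. Since $W^{k-1}$ is finite and convex, the sum rule for subdifferentials gives $\lambda_{wj}\in\partial W^{k-1}(z_{wj})$ satisfying (R2).

For the second assertion, fix $x=z_w$ in (R2) and use $\lambda_{wj}\in\partial W^{k-1}(z_{wj})$. Then fix $y=z_{wj}$ in (R2).
\end{proof}

\subsection{Statement of the algorithm}

The policy uses weights $0=\theta_0<\theta_1<\dots<\theta_H=1$. For $k<H$ they are
\begin{equation}\label{eq:theta}
\theta_k=\sin^2\frac{k\pi}{2H}\quad\text{under (H2-L)},\qquad
\theta_k=\tanh^2\Big(\frac k2\log\frac1\gamma\Big)\quad\text{under (H2-S)}.
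\end{equation}

\noindent\rule{\columnwidth}{1pt}

\noindent\textbf{LQDP, Step 1: Initialization.} Set $C_B\equiv0$.

\medskip
\noindent\textbf{LQDP, Step 2: Backward pass.} For $b=B-1,\dots,1$, let $W_b=\Phi^{(b+1)}C_{b+1}$. Compute a reference tree of block $b$ for $W_b$, and set
\begin{equation}\label{eq:cuts}
C_b(x)=\max_{|w|=H}\Big\{W_b(z_w)+\ip{\lambda_w}{x-z_w}+\frac\alpha2\|x-z_w\|^2\Big\}.
\end{equation}
Let $W_0=\Phi^{(1)}C_1$ and output the lower bound $W_0(x_0)$.

\medskip
\noindent\textbf{LQDP, Step 3: Policy.} Suppose block $b$ is entered in state $x$. Let $x_\emptyset=x$. From the root down, let $x_{wj}$ be an optimal decision at state $x_w$ and realization $j$ in the block problem with terminal function $C_b$. Ties are broken by a fixed rule. If $b=B$, take the decision $x_w$ at node $w$. If $b<B$, take the decision
\begin{equation}\label{eq:blend}
u_w=\theta_kx_w+(1-\theta_k)z_w,\qquad k=H-|w|.
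\end{equation}

\noindent\rule{\columnwidth}{1pt}

The decisions \eqref{eq:blend} are feasible because the sets $Y_{tj}$ are convex. They start at $u_\emptyset=x$. At the end of the block they satisfy $u_w=z_w$, whatever $x$ was. Hence each decision depends only on the realizations of the current block and of the previous one.

The function $W_b$ is not stored: it is the optimal value of a convex program on a tree of depth at most $H$. Each step in the proof of Lemma~\ref{lem:ref} can be carried out by computing solutions and multipliers of programs on a subtree. In total, Steps 2 and 3 require $O(TM^{2H})$ convex programs, each on a tree of depth at most $2H$ with at most $M^H$ cuts at a leaf. We assume here that they are solved exactly. Section~\ref{sec:oracle} gives a method that uses single-stage information only.

\section{Complexity analysis of LQDP}\label{sec:analysis}

Define
\begin{equation}\label{eq:E}
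\E(H)=\frac{25L^2}{\alpha H}\quad\text{under (H2-L)},\qquad
\E(H)=2\beta r^2\gamma^{H-1}\quad\text{under (H2-S)}.
\end{equation}
Let $U_b(x)$ be the cost of the LQDP policy over blocks $b+1,\dots,B$ when block $b+1$ is entered in state $x$.

\begin{theorem}[Accuracy of LQDP]\label{thm:main}
Assume (H1) and either (H2-L) or (H2-S), and let the $\rho_t$ be arbitrary convex risk measures. For every $b=0,\dots,B-1$ and every $x\in\ball$,
\begin{equation}\label{eq:main}
W_b(x)\le\Q_{bH+1}(x)\le U_b(x)\le W_b(x)+(B-1-b)\,\E(H).
\end{equation}
In particular $W_0(x_0)\le v^*\le U_0(x_0)\le W_0(x_0)+\varepsilon$ for $H=\min\{T,H(\varepsilon)\}$, where
\begin{equation}\label{eq:H}
H(\varepsilon)=
\begin{cases}
\big\lceil5L\sqrt{T/(\alpha\varepsilon)}\,\big\rceil&\text{under (H2-L)},\\[1mm]
1+\big\lceil(1+\sqrt\kappa)\big(\log(2\beta r^2T/\varepsilon)\big)_+\big\rceil&\text{under (H2-S)}.
\end{cases}
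\end{equation}
\end{theorem}

Note that \eqref{eq:main} holds on the whole ball $\ball$, although the number of cuts does not depend on $n$. If a fixed error per stage is allowed, then $H(\varepsilon)$ is independent of $T$ as well.

\subsection{Gluing two policies}

Fix a block $b<B$, a finite convex function $W$, and a reference tree for $W$. Let $C$ be any finite convex function such that
\begin{equation}\label{eq:leaf}
C(y)\ge W(z_w)+\ip{\lambda_w}{y-z_w}\qquad\text{for all }y\in\R^n\text{ and all }|w|=H.
\end{equation}
Define $C^k$ and $\hat v^k_j$ from $C$ in the same way as $W^k$ and $v^k_j$ were defined from $W$. The first lemma shows that cuts at the leaves produce tight quadratic cuts at every inner node.

\begin{lemma}\label{lem:prop}
For every node $w$ with $k=H-|w|\ge1$, every $j$ and every $x\in\R^n$,
\begin{align}
\hat v^k_j(x)&\ge v^k_j(z_w)+\ip{s_{wj}}{x-z_w},\label{eq:child}\\
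C^k(x)&\ge W^k(z_w)+\ip{\lambda_w}{x-z_w}+\tfrac\alpha2\|x-z_w\|^2.\label{eq:node}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $k$. By \eqref{eq:leaf} if $k=1$, and by \eqref{eq:node} otherwise, we have $C^{k-1}(y)\ge W^{k-1}(z_{wj})+\ip{\lambda_{wj}}{y-z_{wj}}$. Together with (R2), this gives for $y\in Y_{tj}$
\[
g_{tj}(x,y)+C^{k-1}(y)\ge g_{tj}(z_w,z_{wj})+W^{k-1}(z_{wj})+\ip{s_{wj}}{x-z_w}.
\]
Minimizing over $y$ and using Lemma~\ref{lem:ref} yields \eqref{eq:child}. Since $q\ge0$ is a subgradient of $\rho_t$ at $v^k(z_w)$, we get from \eqref{eq:child} and (R1)
\[
\rho_t(\hat v^k(x))\ge\rho_t(v^k(z_w))+\ip{\lambda_w-\alpha z_w}{x-z_w}.
\]
Adding $\frac\alpha2\|x\|^2$ gives \eqref{eq:node}.
\end{proof}

The next lemma collects what we need about the weights. It is proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
For $k\in[H]$ let $\delta_k=\theta_k-\theta_{k-1}$ and
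\[
e_k=\sup_d\Big\{(1-\theta_{k-1})\,\omega\Big(\frac{\delta_kd}{1-\theta_{k-1}}\Big)-\frac\alpha2\theta_k(1-\theta_k)d^2\Big\},
\]
where $d$ ranges over $[0,\infty)$ if $k<H$ and over $[0,r]$ if $k=H$. Then $\sum_{k=1}^He_k\le\E(H)$.
\end{lemma}

\begin{prop}\label{prop:glue}
Let $x_\emptyset=x\in\ball$, let $x_{wj}$ attain $\hat v^k_j(x_w)$, and let $u_w$ be given by \eqref{eq:blend}. Define
\[
J_w=W(z_w)\ \text{ if }|w|=H,\qquad
J_w=\rho_t\big([f_{tj}(u_w,u_{wj})+J_{wj}]_j\big)\ \text{ if }|w|<H.
\]
Then $J_\emptyset\le C^H(x)+\E(H)$.
\end{prop}

\begin{proof}
Let $E_k=e_1+\dots+e_k$ and $E_0=0$. We prove by induction on $k=H-|w|$ that
\begin{equation}\label{eq:ind}
J_w\le\theta_kC^k(x_w)+(1-\theta_k)W^k(z_w)+E_k .
\end{equation}
For $k=0$ this is an equality, since $\theta_0=0$. For $k=H$ it gives the result, by Lemma~\ref{lem:weights}.

Let $k\ge1$. Write $\theta=\theta_{k-1}$, $\theta'=\theta_k$, $\delta=\theta'-\theta$ and $\Delta=x_w-z_w$. The state $u_w$ is formed with weight $\theta'$, whereas the decision $u_{wj}$ is formed with weight $\theta$. We absorb the difference by shifting the reference state. With $z'=z_w+\frac\delta{1-\theta}\Delta$,
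\[
(u_w,u_{wj})=\theta\,(x_w,x_{wj})+(1-\theta)\,(z',z_{wj}).
\]
Put $\ell=(1-\theta)\,\omega(\delta\|\Delta\|/(1-\theta))$. Convexity of $g_{tj}$, Lemma~\ref{lem:ref} and \eqref{eq:omega} give
\[
g_{tj}(u_w,u_{wj})\le\theta g_{tj}(x_w,x_{wj})+(1-\theta)g_{tj}(z_w,z_{wj})+\delta\ip{s_{wj}}\Delta+\ell .
\]
Add inequality \eqref{eq:ind} for the node $wj$, and recall that $x_{wj}$ and $z_{wj}$ attain $\hat v^k_j(x_w)$ and $v^k_j(z_w)$. We obtain
\begin{align*}
g_{tj}(u_w,u_{wj})+J_{wj}
&\le\theta\hat v^k_j(x_w)+(1-\theta)v^k_j(z_w)+\delta\ip{s_{wj}}\Delta+\ell+E_{k-1}\\
&\le\theta'\hat v^k_j(x_w)+(1-\theta')v^k_j(z_w)+\ell+E_{k-1},
\end{align*}
where the second inequality uses \eqref{eq:child} and $\delta\ge0$.

This holds for every $j$, and $\ell$ does not depend on $j$. Since $\rho_t$ is nondecreasing, commutes with constants and is convex,
\[
J_w\le\tfrac\alpha2\|u_w\|^2+\theta'\rho_t(\hat v^k(x_w))+(1-\theta')\rho_t(v^k(z_w))+\ell+E_{k-1}.
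\]
Now $\|u_w\|^2=\theta'\|x_w\|^2+(1-\theta')\|z_w\|^2-\theta'(1-\theta')\|\Delta\|^2$. By Lemma~\ref{lem:basic},
\[
J_w\le\theta'C^k(x_w)+(1-\theta')W^k(z_w)+\Big(\ell-\tfrac\alpha2\theta'(1-\theta')\|\Delta\|^2\Big)+E_{k-1}.
\]
The term in parentheses is at most $e_k$. For $k=H$ this uses $\|\Delta\|=\|x\|\le r$. Hence \eqref{eq:ind} holds at $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $W_b$ is $\alpha$-convex by Lemma~\ref{lem:basic}, so the cuts \eqref{eq:cuts} are valid: $C_b\le W_b$. The Bellman operators are monotone, so backward induction gives $W_b\le\Q_{bH+1}$. We have $\Q_{bH+1}\le U_b$ because the policy is feasible.

The last inequality in \eqref{eq:main} is an equality for $b=B-1$. Suppose that it holds for some $b\ge1$. The value $U_{b-1}(x)$ is given by the recursion of Proposition~\ref{prop:glue}, with terminal values
\[
U_b(z_w)\le W_b(z_w)+(B-1-b)\E(H).
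\]
The function $C_b$ satisfies \eqref{eq:leaf} for $W=W_b$. The risk measures are monotone and commute with constants, so Proposition~\ref{prop:glue} gives
\[
U_{b-1}(x)\le(\Phi^{(b)}C_b)(x)+\E(H)+(B-1-b)\E(H)=W_{b-1}(x)+(B-b)\E(H).
\]
This proves \eqref{eq:main}. If $H=T$, then $B=1$ and the gap is zero. Otherwise $B-1\le T/H$, and \eqref{eq:E}, \eqref{eq:H} and \eqref{eq:gamma} give $(B-1)\E(H)\le\varepsilon$.
\end{proof}

\begin{rem}
Only the affine part of the cuts \eqref{eq:cuts} is needed in \eqref{eq:leaf}. The gain comes from the curvature that every stage adds to the model, and from the choice of trial points and multipliers.
\end{rem}

\subsection{Complexity in single-stage oracle calls}\label{sec:oracle}

An \emph{oracle call} takes $(t,j,x,y)$ and returns the value and a subgradient of $g_{tj}$ at $(x,y)$. The sets $Y_{tj}$ and the risk measures are known: we can project onto $Y_{tj}$ and compute values and subgradients of $\rho_t$. For the costs \eqref{eq:penalty}, one call amounts to solving one single-stage convex problem.

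\begin{theorem}[Oracle complexity]\label{thm:oracle}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the subgradients of the $f_{tj}$ on $\ball\times\ball$ have norm at most $\Lambda$. Let $m=\min\{T,2H(\varepsilon/2)\}$. There is a deterministic method that returns an $\varepsilon$-optimal policy and its exact cost after at most
\[
TM^m\left\lceil64\,T^2M^m\Lambda^2r^2/\varepsilon^2\right\rceil
\]
oracle calls.
\end{theorem}

\begin{proof}
Let $H=\min\{T,H(\varepsilon/2)\}$. For a stage $t$ in block $b$, define the \emph{label} of a history to be its realizations in blocks $b-1$ and $b$. If $t=bH$ and $b<B$, keep only those of block $b$. The label at stage $t$ is determined by the label at stage $t-1$ and the new realization. The labels thus form a layered graph with at most $M^m$ nodes and at most $M^m$ edges per stage.

Consider the policies whose decision depends only on the stage and the label. Such a policy is a table $\mathbf y$ of at most $TM^m$ vectors, each in one of the sets $Y_{tj}$. The set of tables is convex, with diameter at most $R=2r\sqrt{TM^m}$. It contains the LQDP policy, so the least cost of a table is at most $v^*+\varepsilon/2$.

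The cost $J(\mathbf y)$ is computed by a backward recursion on the graph, with one oracle call per edge. It is convex in $\mathbf y$, since the $\rho_t$ are convex and nondecreasing. By the chain rule, the same calls give a subgradient of $J$. This subgradient is a weighted sum of subgradients of the edge costs, and the weights of the edges of each stage are nonnegative and sum to one. The variables of stage $t$ occur only in the edges of stages $t$ and $t+1$, so the subgradient has norm at most $G=2\Lambda\sqrt T$.

The projected subgradient method with step $R/(G\sqrt N)$ finds, among $N$ iterates, one whose value is within $GR/\sqrt N$ of the minimum \cite[Section 3.2]{Nes}. Taking $N=\lceil4G^2R^2/\varepsilon^2\rceil$ makes this at most $\varepsilon/2$.
\end{proof}

For fixed $M,L,\alpha,\Lambda,\varepsilon$, the bound is $\exp(O(\sqrt T))$ under (H2-L). Under (H2-S) it is polynomial in $T$, $\Lambda r/\varepsilon$ and $\beta r^2/\varepsilon$, with degree $O((1+\sqrt\kappa)\log M)$.

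\begin{rem}
Suppose that the costs satisfy (H1) with $\alpha=0$, together with (H2-S). Adding $\frac\alpha2\|x\|^2$ with $\alpha=\varepsilon/(Tr^2)$ changes the cost of any policy by at most $\varepsilon/2$, and gives $\kappa=\beta r^2T/\varepsilon$. So for smooth convex risk-averse problems with fixed constants, memory $O(\sqrt T\log T)$ suffices even without strong convexity.
\end{rem}

\section{Lower bounds}\label{sec:lower}

We now show that the exponents in Theorem~\ref{thm:oracle} cannot be improved. Take $M_t=M$ for $t\ge2$, and at these stages use the risk measure
\[
\rho^\eta(v)=\frac{1-\eta}M\sum_{j=1}^Mv_j+\eta\max_jv_j,\qquad\eta\in[0,1].
\]
It is the expectation for $\eta=0$ and the worst case for $\eta=1$.

As in \cite{NY}, the oracle is \emph{local}: its answer depends only on the restriction of $g_{tj}$ to a neighborhood of the query. For instance, it may return the subgradient of least norm. Queries may be made anywhere in $\R^n\times\R^n$. A method \emph{solves a class with $N$ calls} if, on every instance, it makes at most $N$ calls and returns a number within $\varepsilon$ of $v^*$. A randomized method must be correct with probability at least $2/3$.

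\begin{theorem}\label{thm:lower}
Let $M\ge2$, $1\le K\le T-2$ and $n=KM$. Consider either of the following classes:
\begin{itemize}
\item problems satisfying (H1) and (H2-L) with $r=L/(2\alpha K)$, for which we put $\Gamma=L^2/(4\alpha K)$;
\item problems satisfying (H1) and (H2-S), for which we put $\Gamma=\alpha r^2\gamma^{2K+2}/2$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] If $\eta\in[0,1]$ and $\varepsilon<T\Gamma/(384K)$, every deterministic method needs $N\ge\frac12M^{K/23}$ calls.
\item[(b)] If $\eta\in(0,1]$ and $\varepsilon<\eta^2T\Gamma/(384K)$, every randomized method needs $N\ge\frac13M^{\eta^3K/23}$ calls.
\end{itemize}
The instances used have $\Lambda\le3L$ in the first class and $\Lambda\le(5\beta+\alpha)r$ in the second.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The state records $K$ consecutive realizations, and a later cost reacts only to certain hidden words.

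\begin{cor}\label{cor:lower}
Put $\bar\eta=1$ for deterministic methods and $\bar\eta=\eta>0$ for randomized methods. The lower bounds of Theorem~\ref{thm:lower} hold for the following values of $K$, provided that $K\ge1$:
\begin{itemize}
\item under (H2-L), $K=\min\big\{T-2,\ \lfloor\bar\eta L\sqrt{T/(\alpha\varepsilon)}/40\rfloor\big\}$;
\item under (H2-S), $K=\min\big\{T-2,\ \lfloor\sqrt\kappa\,(\log A)/11\rfloor\big\}$, if $\kappa\ge1$ and $A:=\alpha r^2T/\varepsilon\ge1536^2\kappa/\bar\eta^4$.
\end{itemize}
For fixed $\bar\eta$, these values are within a constant factor of the exponent $m$ in Theorem~\ref{thm:oracle}.
\end{cor}

\begin{proof}
In the first case the condition on $\varepsilon$ reads $K^2<\bar\eta^2L^2T/(1536\alpha\varepsilon)$, which holds since $40^2>1536$.

In the second case it reads $768K\gamma^{-2K-2}<\bar\eta^2A$. By \eqref{eq:gamma}, $K\gamma^K\le1/(1-\gamma)\le2\sqrt\kappa$ and $1/\gamma\le e^{1/\sqrt\kappa}$. Therefore
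\[
768K\gamma^{-2K-2}\le1536\sqrt\kappa\,e^{5K/\sqrt\kappa}<1536\sqrt{\kappa A}\le\bar\eta^2A .
\]
The last statement follows from \eqref{eq:H}, using $\log(4\kappa A)\le3\log A$ in the second case.
\end{proof}

\section{Conclusion and extensions}\label{sec:conc}

For strongly convex, stagewise independent MSPs, the dimension-free oracle complexity is governed by a memory length. This length is of order $L\sqrt{T/(\alpha\varepsilon)}$ for Lipschitz costs and of order $\sqrt\kappa\log(\alpha r^2T/\varepsilon)$ for smooth costs, until it reaches $T$. The same length suffices for every nested convex risk measure, and Corollary~\ref{cor:lower} shows that its order cannot be reduced in general.

Several questions remain open. Our lower bounds do not cover randomized methods under the expectation, where sampling may reduce the dependence on $M$. The constants in the exponents are not sharp. LQDP solves large subproblems, and we have not tested it numerically. It would be useful to know whether a trial point rule for SQDP with single-stage subproblems attains the same bounds. Finally, under hard coupling constraints we obtain the optimal value and the first-stage decision, but we have not constructed a feasible policy with short memory.

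\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

\textbf{Lipschitz case.} Let $\varphi=\pi/(2H)$, so that $\theta_k=\sin^2(k\varphi)$ for $0\le k\le H$. Then
\[
\delta_k=\sin\varphi\,\sin((2k-1)\varphi),\qquad\theta_k(1-\theta_k)=\tfrac14\sin^2(2k\varphi).
\]
For $k<H$, maximizing $2L\delta_kd-\frac\alpha2\theta_k(1-\theta_k)d^2$ over $d$ gives
\[
e_k=\frac{2L^2\delta_k^2}{\alpha\theta_k(1-\theta_k)}
=\frac{8L^2\sin^2\varphi}\alpha\Big(\cos\varphi-\sin\varphi\cot\frac{k\pi}H\Big)^2 .
\]
We use the identities $\sum_{k=1}^{H-1}\cot(k\pi/H)=0$ and $\sum_{k=1}^{H-1}\cot^2(k\pi/H)=(H-1)(H-2)/3$, together with $\sin\varphi\le\varphi$. They give
\[
\sum_{k=1}^{H-1}e_k\le\frac{2\pi^2L^2}{\alpha H^2}\Big(H-1+\frac{\pi^2}{12}\Big)\le\frac{2\pi^2L^2}{\alpha H}.
\]
Since $\alpha r\le L$, we also have $e_H=2Lr\sin^2\varphi\le\pi^2L^2/(2\alpha H)$. The result follows from $5\pi^2/2<25$.

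\medskip
\noindent\textbf{Smooth case.} Let $\varphi=\frac12\log(1/\gamma)$, so that $4\sinh^2\varphi=1/\kappa$. For $1\le k<H$ put $a=(k-1)\varphi$ and $b=k\varphi$. Since $\tanh a\le\tanh b$, we have $\sinh(a+b)\le2\cosh a\sinh b$. Hence
\[
\delta_k=\frac{\sinh(a+b)\sinh\varphi}{\cosh^2a\,\cosh^2b}\le\frac{2\sinh\varphi\,\sinh b}{\cosh a\,\cosh^2b},
\]
and
\[
\frac{\beta\delta_k^2}{1-\theta_{k-1}}=\beta\delta_k^2\cosh^2a\le\alpha\frac{\sinh^2b}{\cosh^4b}=\alpha\theta_k(1-\theta_k).
\]
So $e_k=0$ for $k<H$. Finally $\delta_H=1-\theta_{H-1}$, which gives
\[
e_H=\frac{\beta r^2}{2\cosh^2((H-1)\varphi)}\le2\beta r^2\gamma^{H-1}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\bar\eta=1$ in case (a) and $\bar\eta=\eta$ in case (b). Put
\[
p=1/M,\qquad\tau=p+\bar\eta(1-p)/2,\qquad a=r/\sqrt K .
\]

\subsection{The instances}

Let $\ee_{ij}$, for $i\in[K]$ and $j\in[M]$, be the canonical basis of $\R^n$. Put $a_i=a$ in the Lipschitz class and $a_i=\gamma^{K-i+1}a$ in the smooth class. For $w\in[M]^K$ and $S\subset[M]^K$ define
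\[
u(w)=\sum_ia_i\ee_{iw_i},\qquad\sigma_w(x)=\frac1K\sum_i\frac{x_{iw_i}}{a_i},
\]
\[
D=\Big\{x\ge0:\sum_jx_{ij}\le a_i\text{ for all }i\Big\},\qquad
D_S=\{x\in D:\sigma_w(x)\le\tau\text{ for all }w\in S\}.
\]
The set $D_S$ is closed, convex and contains $0$. We have $u(w)\in D$, and $\sigma_{w'}(u(w))$ is the fraction of positions at which $w$ and $w'$ agree. The gradient of $\sigma_{w'}$ has norm at most $1/(\sqrt K\min_ia_i)$, so
\begin{equation}\label{eq:dist}
\dist(x,D_S)\ge\sqrt K\,(\min_ia_i)\,(\sigma_{w'}(x)-\tau)_+\qquad\text{for }w'\in S.
\end{equation}

Instance $S$ has $x_0=0$. Stage $1$ is followed by $B'=\lfloor(T-1)/(K+1)\rfloor$ \emph{segments} of $K+1$ stages each. Since $T\geq K+2\ge3$, we have $B'\ge(T-1)/(2K+2)\ge T/(6K)$. Stage $1$ and any remaining stages have $g=0$ and $Y=\{0\}$. Within a segment the stages are as follows.
\begin{itemize}
\item At stage $i\le K$, with realization $j$, we have $g(x,y)=h(\|y-x-a\ee_{ij}\|)$. The set $Y$ is the intersection of $\ball$ with the span of the $\ee_{i'j'}$ with $i'\le i$.
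\item At stage $K+1$, we have $g(x,y)=\psi_S(x)$ and $Y=\{0\}$.
\end{itemize}
In the Lipschitz class we take
\[
h(d)=Ld,\qquad\psi_S(x)=\tfrac L2\dist(x,D_S).
\]
In the smooth class we take
\[
h(d)=\tfrac\beta2d^2,\qquad\psi_S(x)=\tfrac{\beta(1-\gamma)}2\|x\|^2+\tfrac{\beta\gamma}2\dist(x,D_S)^2 .
\]
Assumption (H1), the relevant form of (H2), and the stated bounds on $\Lambda$ all hold. For (H2-S), recall that $\frac12\dist(\cdot,D_S)^2$ has a $1$-Lipschitz gradient.

Suppose that a segment has realizations $w$ and feasible decisions $y_1,\dots,y_K$ in its first $K$ stages, and put $y_0=0$. Its total cost is
\[
c=\sum_{i=1}^K\Big[h(\|y_i-y_{i-1}-a\ee_{iw_i}\|)+\tfrac\alpha2\|y_i\|^2\Big]+\psi_S(y_K).
\]

\begin{lemma}\label{lem:segment}
There is a constant $c_0$, independent of $S$, $w$ and the decisions, such that $c\ge c_0$ and
\[
c\ge c_0+\Gamma\,\big(\sigma_{w'}(u(w))-\tau\big)_+^2\qquad\text{for all }w'\in S.
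\]
If $S=\emptyset$, there is a policy with $c=c_0$ for every $w$.
\end{lemma}

\begin{proof}
\emph{Lipschitz class.} Let $y_i^*=a\sum_{i'\le i}\ee_{i'w_{i'}}$. These decisions are feasible and nonanticipative, and $y_K^*=u(w)$. Put $c_0=\frac\alpha2\sum_iia^2$ and $d=\sum_i\|y_i-y_{i-1}-a\ee_{iw_i}\|$.

We have $\|y_i-y_i^*\|\le d$ and $\|y_i^*\|\le r$. Therefore $\frac\alpha2\|y_i\|^2\ge\frac\alpha2\|y_i^*\|^2-\alpha rd$ and $\psi_S(y_K)\ge\psi_S(u(w))-Ld/2$. Since $\alpha Kr=L/2$,
\[
c\ge c_0+\tfrac L2\dist(u(w),D_S),
\]
with equality for $y=y^*$. We conclude by \eqref{eq:dist}, using $Lr/2=\Gamma$ and $\sigma_{w'}(u(w))-\tau\le1$.

\emph{Smooth class.} Let $P=\beta(1-\gamma)/\gamma$, so that $P=\alpha+\gamma P$ and $\beta+P=\beta/\gamma$. For all vectors $y$ and $b$,
\[
\tfrac\beta2\|y-b\|^2+\tfrac P2\|y\|^2=\tfrac{\gamma P}2\|b\|^2+\tfrac\beta{2\gamma}\|y-\gamma b\|^2 .
\]
Apply this with $y=y_i$ and $b=y_{i-1}+a\ee_{iw_i}$, for which $\|b\|^2=\|y_{i-1}\|^2+a^2$, and sum over $i$. With $\zeta_i=y_i-\gamma(y_{i-1}+a\ee_{iw_i})$ and $c_0=K\gamma Pa^2/2$, we obtain
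\[
c=c_0+\frac\beta{2\gamma}\sum_i\|\zeta_i\|^2+\frac{\beta\gamma}2\dist(y_K,D_S)^2 .
\]
The choice $\zeta_i=0$ is feasible and nonanticipative. It gives $y_K=u(w)$, and hence $c=c_0$ when $S=\emptyset$.

In general $y_K-u(w)=\sum_i\gamma^{K-i}\zeta_i$, so $\sum_i\|\zeta_i\|^2\ge(1-\gamma^2)\|y_K-u(w)\|^2$. The triangle and Cauchy--Schwarz inequalities then give
\[
c\ge c_0+\frac{\beta\gamma(1-\gamma^2)}2\dist(u(w),D_S)^2 .
\]
We conclude by \eqref{eq:dist}, using $\beta\gamma(1-\gamma^2)\ge\beta\gamma(1-\gamma)^2=\alpha\gamma^2$ and $\sqrt K\min_ia_i=\gamma^Kr$.
\end{proof}

Write $v^*(S)$ for the optimal value of instance $S$. Lemma~\ref{lem:segment} gives $v^*(\emptyset)=B'c_0$. To bound $v^*(S)$ from below, choose at each stage a probability vector $q$ with $\rho^\eta(v)\ge\ip qv$ for all $v$. The cost of any policy is then at least its expected total cost under the product of these vectors.

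\subsection{The information in one query}

Let $\pi_D$ be the projection onto $D$. Say that a query at $(x,y)$ \emph{exposes} the word $w$ if $\sigma_w(\pi_Dx)\ge\tau$. If it exposes no word of $S$, then $\pi_Dx'\in D_S$ for all $x'$ near $x$. In that case $\psi_S=\psi_\emptyset$ near $x$, and the oracle gives the same answer for the instances $S$ and $\emptyset$.

Fix $x$ and let $w$ be uniform on $[M]^K$. The variables $(\pi_Dx)_{iw_i}/a_i$ are independent, take values in $[0,1]$, and have mean at most $p$. By Hoeffding's inequality \cite[Theorem 1]{Hoe}, the word $w$ is exposed with probability at most $e^{-KI}$, where
\[
I=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}{1-p}.
\]
Pinsker's inequality gives $I\ge2(\tau-p)^2\ge\bar\eta^2/8$. We also have $I\ge\tau\log M-\log2\ge\frac{\bar\eta}2\log M-\log2$. Use the second bound if $\bar\eta\log M\ge4\log2$ and the first otherwise. In both cases $I\ge\bar\eta^3(\log M)/23$. Thus
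\begin{equation}\label{eq:expose}
\text{one query exposes at most a fraction }M^{-\bar\eta^3K/23}\text{ of the words.}
\end{equation}

\subsection{End of the proof}

(a) Suppose that a deterministic method makes $N<\frac12M^{K/23}$ calls. Run it on instance $\emptyset$, and let $S$ be the set of words that it never exposes. By \eqref{eq:expose}, $S$ contains at least half of all words. The method receives the same answers on instance $S$, so it returns the same number.

Take $q$ uniform at every stage. If the word $w$ of a segment lies in $S$, then Lemma~\ref{lem:segment} with $w'=w$ gives $c\ge c_0+\Gamma(1-\tau)^2\ge c_0+\Gamma/16$. Hence
\[
v^*(S)-v^*(\emptyset)\ge\frac{B'\Gamma}{32}\ge\frac{T\Gamma}{192K}>2\varepsilon,
\]
and the method fails on one of the two instances.

\medskip
\noindent(b) Suppose that a randomized method makes $N<\frac13M^{\eta^3K/23}$ calls. By \eqref{eq:expose} and averaging, some word $w^*$ is exposed with probability less than $1/3$ in a run on instance $\emptyset$. Until $w^*$ is exposed, runs with the same random choices on the instances $\emptyset$ and $\{w^*\}$ coincide. So on instance $\{w^*\}$ the output is within $\varepsilon$ of $v^*(\emptyset)$ with probability greater than $1/3$.

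At stage $i\le K$ of each segment, take $q_j=(1-\eta)/M+\eta\mathbf 1_{\{j=w_i^*\}}$, and take $q$ uniform at the other stages. Then $\sigma_{w^*}(u(w))-\tau$ has mean $\eta(1-p)/2\ge\eta/4$. Lemma~\ref{lem:segment} and Jensen's inequality give
\[
v^*(\{w^*\})-v^*(\emptyset)\ge\frac{B'\Gamma\eta^2}{16}\ge\frac{\eta^2T\Gamma}{96K}>2\varepsilon .
\]
The method therefore fails on instance $\{w^*\}$ with probability greater than $1/3$. \hfill$\square$

\end{document}
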